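# Multivariate incremental effects: A short proof of the minimax lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential tilts define causal effects of continuous exposure mixtures without a positivity assumption. Huang, Dong, Lin and Antonelli (2026) proved that, for a tilt $\delta$ in a bounded region, the minimax mean-squared error for such an effect is at least a constant multiple of $\delta^\top\Sigma_{W\mid X}\delta/n$, where $\Sigma_{W\mid X}$ is the average conditional covariance of the exposures. We give a short, self-contained proof of this theorem under the same conditions. The outcome law is perturbed using only the sign of the change in the exposure density. This perturbation is automatically bounded, and the risk bound follows from the Cauchy–Schwarz inequality and one inequality for the exponential function. The resulting constant decays quadratically in the radius of the tilt region, where the original constant decays exponentially. The accompanying efficiency bound follows in a few more lines.

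## 1 Introduction

Pollutants tend to occur together, so many combinations of exposure levels never appear in observational data. Incremental interventions respond by reweighting the exposure values that do occur. Kennedy (2019) introduced them for binary treatments, and Díaz and Hejazi (2020) extended them to continuous treatments through exponential tilting. Schindl et al. (2024) obtained minimax lower bounds for a single continuous exposure, with emphasis on large tilts. Vectors of treatments have since been studied by Huang et al. (2026) in the continuous case and by Agniel et al. (2026) in the binary case.

Our subject is the minimax lower bound of Huang et al. (2026, Section 4.1), which ties the difficulty of estimation to the conditional covariance of the exposures. The only proof we know is in their Appendix C.1. Like that of Schindl et al. (2024), it perturbs the outcome law along the outcome component of the efficient influence function. That component must be divided by its standard deviation, and the quotient must be shown to stay bounded as the tilt shrinks. This takes a supremum-norm estimate for the density ratio and a variance estimate by conditional symmetrization. The proof then passes through the chi-squared and Kullback–Leibler divergences, Pinsker's inequality and Le Cam's testing bound.

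Related tools are well established. The two-point method goes back to Le Cam (1973). In off-policy evaluation, perturbations have been kept bounded by truncation (Mou et al., 2022) or by optimizing over a box, which produces an $\ell_1$ term in the risk (Ma et al., 2021). Risk bounds in terms of the Hellinger distance are classical (Has'minskii and Ibragimov, 1975), as is the direct use of Cauchy–Schwarz to compare two risks (Brown and Low, 1996). The last step of our proof is an instance of these ideas. Our first step is an inequality of reverse Pinsker type, a family treated by Sason and Verdú (2016). We prove both steps in full.

We keep the two-point framework and the idea of changing only the outcome law. Our contribution is to observe that the influence function is not needed. Replacing the centered density ratio by its sign, the usual extremizer in $L_1$–$L_\infty$ duality, gives a perturbation bounded by one for every tilt. Nothing has to be normalized, and the tilt enters through a single first absolute moment. Using the perturbation in both directions also bounds the product of the two likelihoods from below on every sample, so no divergence has to be computed.

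## 2 Incremental Effects under Exponential Tilts

We observe $n$ independent copies of $Z=(X,W,Y)$, with covariates $X\in\mathbb R^p$, exposures $W\in\mathbb R^q$ and a real outcome $Y$. Write $f(w\mid x)$ for the conditional exposure density and $\mu(X,W)=\mathbb E[Y\mid X,W]$ for the outcome regression. A vector $\delta\in\mathbb R^q$ defines the tilted density $g_\delta=r_\delta f$, where
$$
r_\delta(w,x)=\frac{e^{\delta^\top w}}{\nu_\delta(x)},
\qquad
\nu_\delta(x)=\mathbb E\big[e^{\delta^\top W}\mid X=x\big].
$$
Under consistency and no unmeasured confounding, the mean outcome after the intervention is
$$
\psi(\delta)=\mathbb E\int\mu(X,w)\,g_\delta(w\mid X)\,dw=\mathbb E[r_\delta(W,X)\,Y].
$$
With a subscript $P$ indicating the data law, the incremental effect is therefore
$$
\theta_P(\delta)=\psi_P(\delta)-\psi_P(0)=\mathbb E_P\big[\{r_{\delta,P}(W,X)-1\}\,Y\big].
\tag{1}
$$
The ratio $r_{\delta,P}$ depends on $P$ only through the law of $(X,W)$.

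## 3 Minimax and Efficiency Bounds

As in the original proof, we fix an arbitrary baseline law $P_0$ in the model $\mathcal P$ and evaluate unsubscripted population quantities under $P_0$. In particular,
$$
\Sigma_{W\mid X}=\mathbb E\{\operatorname{Var}(W\mid X)\}.
$$
We use conditions (C1)–(C5) of Huang et al. (2026), listed in Appendix A. They bound $|Y|$ by $M$, $\|W\|$ by $M_s$ and $M_s\|\delta\|$ by $C_\delta$, and they bound the outcome's conditional variance below by $\underline\sigma^2$. They also ensure that $\mathcal P$ contains all perturbations of $P_0$ of relative size at most a constant $\kappa\in(0,1/2]$.

### 3.1 Minimax Lower Bound

The following is the theorem of Huang et al., with a new constant.

**Theorem 1 (Minimax lower bound).** *Assume (C1)–(C5), and let $\Sigma_{W\mid X}$ have smallest eigenvalue $\lambda>0$. For every $n\ge1$ and every $\delta$ with $M_s\|\delta\|\le C_\delta$,*
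$$
\inf_{\widehat\theta}\ \sup_{P\in\mathcal P}\ \mathbb E_P\big[\{\widehat\theta-\theta_P(\delta)\}^2\big]
\ \ge\ C\,\frac{\delta^\top\Sigma_{W\mid X}\,\delta}{n},
\qquad
C=\frac{3\,\kappa^2\,\underline\sigma^4\,\lambda}{64\,M^2M_s^2\,(1+2C_\delta)^2}.
$$

The proof, in Appendix A.1, has a direct interpretation. Raise the mean outcome by an amount of order $n^{-1/2}$ wherever the intervention adds exposure mass, and lower it wherever the intervention removes mass. A sample of size $n$ cannot reliably distinguish this change from its opposite. The two incremental effects nevertheless differ by order $n^{-1/2}$ times the mass moved, and that mass is at least of order $(\delta^\top\Sigma_{W\mid X}\delta)^{1/2}$.

The constant $C$ does not depend on $n$ or $\delta$. It exceeds the constant in the original proof by a factor of at least $6e^{12C_\delta}/(1+2C_\delta)^2$. Its order $C_\delta^{-2}$ for large $C_\delta$ is the best possible for a bound valid at every sample size. Appendix A.3 checks both statements.

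### 3.2 Efficiency Bound

Let $m_\delta(X)=\mathbb E[r_\delta Y\mid X]$, and define
$$
\varphi_{\psi(\delta)}=r_\delta\,(Y-m_\delta)+m_\delta-\psi(\delta),
\qquad
\varphi_{\theta(\delta)}=\varphi_{\psi(\delta)}-\varphi_{\psi(0)}.
$$
These are the efficient influence functions of $\psi(\delta)$ and $\theta(\delta)$ (Schindl et al., 2024; Huang et al., 2026). They play no part in Theorem 1, but the first step of its proof also recovers the variance bound of Huang et al. (2026, Section 4.2).

**Theorem 2 (Variance of the efficient influence function).** *Under (C1)–(C4),*
$$
\frac{\underline\sigma^2}{(1+2C_\delta)^2}\;\delta^\top\Sigma_{W\mid X}\,\delta
\ \le\ \operatorname{Var}\{\varphi_{\theta(\delta)}(Z)\}
\ \le\ 4M^2e^{4C_\delta}\;\delta^\top\Sigma_{W\mid X}\,\delta .
$$

Appendix A.2 contains the proof.

## 4 Discussion

The exponential form of the intervention is used only to bound the mass it moves, $d=\tfrac12\mathbb E|r_\delta-1|$. The rest of the argument applies to any intervention whose density ratio is determined by the law of $(X,W)$. It gives the risk bound $3\kappa^2\underline\sigma^4d^2/(4M^2n)$ even when that ratio is unbounded.

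Since $d\le1$, the sign perturbation cannot detect the growth of the risk for unbounded tilts studied by Schindl et al. (2024). In that regime the magnitude of the density ratio matters. For the bounded tilt regions of Theorem 1, its sign is enough.

## References

Agniel, D., Rubinstein, M., Han, L., Yu, A., Finnerty, M. T., Horvitz-Lennon, M. V., and Normand, S.-L. T. (2026). Vector incremental treatment effects. arXiv:2611.00417.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535.

Díaz, I. and Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. *Journal of the Royal Statistical Society, Series B*, 82:661–683.

Has'minskii, R. Z. and Ibragimov, I. A. (1975). On a lower bound for moments of point estimators. *Annals of Statistics*, 3:228–233.

Huang, Z., Dong, K., Lin, T., and Antonelli, J. (2026). Multivariate incremental effects for continuous treatments: Studying the health effects of environmental mixtures. arXiv:2604.23534.

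Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association*, 114:645–656.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Mou, W., Wainwright, M. J., and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Sason, I. and Verdú, S. (2016). $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62:5973–6006.

Schindl, K., Shen, S., and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

## Appendix A: Proofs of the Minimax and Efficiency Bounds

### Assumptions and notation

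The proofs of Theorems 1 and 2 need the following conditions only at the baseline law $P_0$.

- **(C1) Bounded outcomes.** $|Y|\le M$ almost surely.
- **(C2) Nondegenerate noise.** $\operatorname{Var}(Y\mid X,W)\ge\underline\sigma^2>0$ almost surely.
- **(C3) Bounded exposures.** $\|W\|\le M_s$ almost surely, in the Euclidean norm.
- **(C4) Bounded tilt region.** $M_s\|\delta\|\le C_\delta$, for a fixed $C_\delta>0$ of any size.
- **(C5) Model richness.** For some $M_\phi,\varepsilon_0>0$, the law $(1+t\phi)\,dP_0$ belongs to $\mathcal P$ whenever $\mathbb E\phi=0$, $\|\phi\|_\infty\le M_\phi$ and $|t|\le\varepsilon_0$.

Set $\kappa=\min\{\varepsilon_0M_\phi,\,1/2\}$. For a fixed $\delta$, abbreviate
$$
r=r_\delta(W,X),\qquad
v=\operatorname{Var}(Y\mid X,W),\qquad
\tau=M_s\|\delta\|,\qquad
Q=\delta^\top\Sigma_{W\mid X}\,\delta .
$$
Expectations of functions of the whole sample are taken under $P_0^{\otimes n}$.

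### A.1 Minimax lower bound

**Proof of Theorem 1.** The claim is trivial at $\delta=0$, so let $\tau>0$.

*Mass moved by the tilt.* Put $U=\log r=\delta^\top W-\log\nu_\delta(X)$. Both terms lie in $[-\tau,\tau]$ by (C3), so $|U|\le2\tau$. Since $e^{|U|}\ge1+|U|$,
$$
|r-1|\ \ge\ 1-e^{-|U|}\ \ge\ \frac{|U|}{1+|U|}\ \ge\ \frac{|U|}{1+2\tau}.
\tag{2}
$$
The variables $U$ and $\delta^\top W$ differ by a function of $X$. Hence
$$
Q=\mathbb E\{\operatorname{Var}(U\mid X)\}\ \le\ \mathbb E[U^2]\ \le\ 2\tau(1+2\tau)\,\mathbb E|r-1|.
\tag{3}
$$

*Sign perturbation.* Let $\varepsilon=\kappa/\sqrt n$, and define
$$
h=\operatorname{sign}(r-1)\,\frac{Y-\mu(X,W)}{2M},
\qquad
dP_\pm=(1\pm\varepsilon h)\,dP_0 .
$$
Then $|h|\le1$ and $\mathbb E[h\mid X,W]=0$. Condition (C5), with $\phi=M_\phi h$ and $t=\pm\varepsilon/M_\phi$, gives $P_\pm\in\mathcal P$. Because $h$ is conditionally centered, $P_\pm$ and $P_0$ share the law of $(X,W)$, and thus the ratio $r$. By (1) and (C2), the two incremental effects are $\theta_\pm=\theta_{P_0}(\delta)\pm\Delta$, where
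$$
\Delta=\varepsilon\,\mathbb E[(r-1)Yh]
=\frac{\varepsilon}{2M}\,\mathbb E\big[|r-1|\,v\big]
\ \ge\ \frac{\kappa\,\underline\sigma^2}{2M\sqrt n}\,\mathbb E|r-1| .
\tag{4}
$$

*Risk bound.* The sample likelihood ratios $L_\pm=\prod_{i=1}^n\{1\pm\varepsilon h(Z_i)\}$ have mean one and satisfy
$$
L_+L_-\ \ge\ (1-\varepsilon^2)^n\ \ge\ 1-\kappa^2\ \ge\ 3/4 .
$$
An estimator $\widehat\theta$ has risk $R_\pm=\mathbb E[(\widehat\theta-\theta_\pm)^2L_\pm]$ under $P_\pm$. Multiply $2\Delta\le|\widehat\theta-\theta_+|+|\widehat\theta-\theta_-|$ by $\sqrt{L_+L_-}$ and take expectations. Cauchy–Schwarz gives
$$
\sqrt3\,\Delta
\ \le\ \sum_{\pm}\mathbb E\Big[|\widehat\theta-\theta_\pm|\sqrt{L_\pm}\cdot\sqrt{L_\mp}\Big]
\ \le\ \sqrt{R_+}+\sqrt{R_-}\,.
$$
Together with (4) and (3), this yields
$$
\max(R_+,R_-)\ \ge\ \frac34\,\Delta^2
\ \ge\ \frac{3\,\kappa^2\,\underline\sigma^4}{64\,M^2(1+2\tau)^2}\cdot\frac{Q}{\tau^2}\cdot\frac Qn .
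$$
The theorem follows because $Q/\tau^2\ge\lambda/M_s^2$ and $\tau\le C_\delta$. ∎

### A.2 Variance of the efficient influence function

**Proof of Theorem 2.** The definitions give $\varphi_{\psi(0)}=Y-\psi(0)$, and so
$$
\varphi_{\theta(\delta)}=(r-1)(Y-m_\delta)-\theta(\delta).
$$
Conditioning on $(X,W)$, then using (C2), (2) and $\mathbb E[U^2]\ge Q$, we obtain
$$
\operatorname{Var}\{\varphi_{\theta(\delta)}\}
\ \ge\ \mathbb E[(r-1)^2v]
\ \ge\ \frac{\underline\sigma^2\,Q}{(1+2\tau)^2}.
$$
For the upper bound, note that $\mathbb E[r\mid X]=1$, which also implies $|Y-m_\delta|\le2M$. The exponential function is $e^{2\tau}$-Lipschitz on $[-2\tau,2\tau]$. Therefore
$$
\operatorname{Var}\{\varphi_{\theta(\delta)}\}
\ \le\ 4M^2\,\mathbb E\{\operatorname{Var}(r\mid X)\}
\ \le\ 4M^2\,\mathbb E\big[(e^U-e^{\mathbb E[U\mid X]})^2\big]
\ \le\ 4M^2e^{4\tau}Q .
$$
Both claims now follow from $\tau\le C_\delta$. ∎

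### A.3 Size of the constant

This subsection is not needed for either theorem.

*Comparison with the original constant.* Appendix C.1 of Huang et al. (2026) obtains the constant $C'=(c_{\mathrm{TV}}/8)\,\kappa_0^2a_*^2\,\underline\sigma^2e^{-4C_\delta}$. The definitions given there imply
$$
c_{\mathrm{TV}}\le1,\qquad
\kappa_0\le\frac{\kappa}{M_\phi},\qquad
a_*\le\frac{M_\phi\,\underline\sigma\sqrt\lambda}{4MM_s\,e^{4C_\delta}} .
$$
It follows that
$$
C'\ \le\ \frac{\kappa^2\underline\sigma^4\lambda\,e^{-12C_\delta}}{128\,M^2M_s^2}
=\frac{(1+2C_\delta)^2}{6\,e^{12C_\delta}}\;C .
$$

*Order in the tilt radius.* When (C1) holds throughout $\mathcal P$, the estimator $\widehat\theta=0$ has risk at most $4M^2$. Take $n=1$ and $\|\delta\|=C_\delta/M_s$, so that $Q\ge\lambda C_\delta^2/M_s^2$. Any constant for which the inequality of Theorem 1 holds at every $n$ is then at most $4M^2M_s^2/(\lambda C_\delta^2)$. With the other parameters fixed, this has the same order as $C$ when $C_\delta\to\infty$.
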